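\documentclass[letterpaper,conference,10pt]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage[vlined,ruled]{algorithm2e}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\St}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}

\title{Travel, Responsiveness and Regret in Online Coverage\\ with Multi-fidelity Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robots covering an unknown sensory function must leave their posts to measure it, which costs travel and makes them temporarily unavailable. We ask how much travel a given coverage regret requires, and how much of it a low-fidelity map can save. For two-fidelity Mat\'ern fields, we determine the optimal regret up to constant factors, jointly in the horizon $T$, the travel budget $L$, the longest permitted absence, and the size of the map. For squared exponential fields, we prove that the optimal regret is $\sqrt T\exp\Theta(\log T/(L\log\log T))$, up to constant factors and whatever the map. Bounded travel therefore gives regret $T^{1/2+o(1)}$. This is achieved by touring a Cantor set, whereas a bounded number of straight sweeps gives linear regret. For regret $O(\sqrt T)$, the necessary and sufficient travel is of order $\log T/\log\log T$ if the horizon is known and $(\log T)^2/\log\log T$ if it is not.
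\end{abstract}

\section{Introduction}

Consider a fleet of boats monitoring a lake with the help of a satellite image. The image is biased, so the boats must take their own measurements before they know where to station themselves. A measurement uses little energy compared with the trip to the measurement site. A boat can save energy by visiting many sites in one trip, but it is then away from its post for a long time. The operator would like to know which combinations of service quality, distance and absence are possible.

In the \emph{coverage} problem~\cite{Cortes}, agents seek a centroidal Voronoi configuration~\cite{Du} for a sensory function $\phi$. Several works learn an unknown $\phi$ online with a Gaussian process (GP)~\cite{Todescato,Benevento,Wei21,Wei26}. Wei, McDonald and Srivastava~\cite{Wei21} introduced a coverage regret on graphs, bounded it by $T^{2/3}$ up to logarithms, and later treated multiple tasks~\cite{Wei26}. McDonald, Wei and Srivastava~\cite{MWS} added low-fidelity data and proposed two algorithms. SMLC makes brief, frequent excursions, while DMLC batches its samples into long tours. They observe that the first is more responsive and, in simulation, that the second travels less. Their analysis proves convergence, and does not address whether this trade-off is unavoidable. We know of no lower bound on the travel needed for a given coverage regret.

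Travel has been studied for other objectives. Approximation algorithms for short tours that bring the posterior variance below a threshold appear in~\cite{Suryan,Dutta}. Integration along curves of given length is studied for Sobolev functions in~\cite{EGNS} and for polynomials in~\cite{EG}. Closest to our second result, Gr\"ochenig et al.~\cite{GRUV} show that bandlimited fields can be sampled along paths of arbitrarily small density, but not with a fixed condition number. These works plan their paths in advance and use one fidelity level.

We consider all adaptive policies in the model of~\cite{MWS}. Suppose first that the low-fidelity field and the discrepancy are Mat\'ern with smoothness $\nu_\ell$ and $\nu_h$, the map has $n_\ell$ pixels, and the team may be off station for at most $\tau$ consecutive iterations. We show that the optimal regret with travel budget $L$ is of order
\begin{equation}\label{eq:intro}
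\sqrt T+\frac TL\Bigg(\frac1\tau+\frac1{L^{2\nu_h+1}}
+\frac1{L^{2\nu_\ell+1}+n_\ell^{\frac{2\nu_\ell+1}{2\nu_\ell+2}}}\Bigg).
\end{equation}
The first term is the rate familiar from bandits with quadratic loss~\cite{Shamir}, and the power $L^{-2\nu_h-2}$ agrees with the squared integration error in~\cite{EGNS}. The term in $\tau$ shows that the trade-off observed in~\cite{MWS} is unavoidable, and the last term converts pixels into distance. For squared exponential fields we obtain the quite different law stated in the abstract, and determine the extra travel caused by not knowing the horizon.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:analysis} gives two survey designs and proves the upper and lower bounds. Section~\ref{sec:examples} illustrates the results, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries \& Problem Formulation}\label{sec:problem}

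\subsection{Coverage Regret}

Let $\D=[0,1]^2$. A configuration $\eta=(\eta_1,\dots,\eta_N)$ consists of $N$ distinct points of $\D$, with Voronoi cells $v_i$. Fix $0<a<b$, and call a measurable $\psi$ \emph{admissible} if $a\le\psi\le b$ on $\D$. For $i\le N$, $j\in\{1,2\}$ and bounded $\psi$, put
\[
w^\eta_{ij}(x)=(x_j-\eta_{ij})\mathbf 1_{v_i}(x),\quad
g_\psi(\eta)=\Big(\int_\D w^\eta_{ij}\psi\Big)_{i,j}.
\]
For admissible $\psi$, let $m_i$ and $c_i$ be the mass and centroid of $v_i$. The instantaneous regret of~\cite{MWS} is the decrease in the loss $\sum_i\int_{v_i}\|x-\eta_i\|^2\psi$ when each $\eta_i$ is replaced by $c_i$ with the cells held fixed. It equals
\begin{equation}\label{eq:r}
r_\psi(\eta)=\sum_i m_i\|\eta_i-c_i\|^2=\sum_{i,j}\frac{g_\psi(\eta)_{ij}^2}{m_i}.
\end{equation}
Hence $\|g_\psi\|^2/b\le r_\psi\le 2b$. The zeros of $r_\psi$ are the centroidal configurations. They exist, since a minimizer of the loss is centroidal~\cite{Du}.

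\subsection{Two-Fidelity Model}

As in~\cite{KO,MWS}, let $\phi=\phi_\ell+\delta$, where $\phi_\ell$ and $\delta$ are independent GPs on $\R^2$ with continuous means. The usual scaling factor is absorbed into $\phi_\ell$. Write $H_\ell,H_h$ for their reproducing kernel Hilbert spaces. We treat two cases.

\emph{Mat\'ern case.} The kernels are Mat\'ern with smoothness $\nu_\ell,\nu_h>0$. Up to equivalent norms, $H_\ell$ and $H_h$ are the Sobolev spaces of orders $s_\ell=\nu_\ell+1$ and $s_h=\nu_h+1$~\cite{Kanagawa}.

\emph{Squared exponential (SE) case.} Each kernel has the form $v^2e^{-\|x-x'\|^2/2l^2}$, with its own $v,l>0$. Its norm satisfies~\cite{SHS}
\begin{equation}\label{eq:senorm}
\Big\|e^{-\|x\|^2/2l^2}\sum_\alpha p_\alpha x^\alpha\Big\|^2
=v^{-2}\sum_\alpha \alpha!\,l^{2|\alpha|}p_\alpha^2 .
\end{equation}

In both cases $H_h$ is dense in $C(\D)$, so the event $\mathcal A$ that $\phi$ is admissible has positive probability. Since regret requires a positive field, we measure performance conditionally on $\mathcal A$, writing $\PP_+$ and $\E_+$. Posterior means and variances always refer to the unconditioned Gaussian law $\PP$.

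Before deployment, the team receives a \emph{map}: one sample of $\phi_\ell$ at each point of $X_\ell$, the set of centers of the $n_\ell=G^2$ pixels of side $1/G$. We allow $n_\ell=0$. The agents sample $\phi$ on a multiset $X_h$. The noises are independent and Gaussian, with variances $\sigma_\ell^2,\sigma_h^2>0$.

For $(f_\ell,f_h)\in H_\ell\oplus H_h$, write $f=f_\ell+f_h$ and
\begin{multline*}
I(f_\ell,f_h)=\|f_\ell\|_{H_\ell}^2+\|f_h\|_{H_h}^2\\
+\sigma_\ell^{-2}\sum_{x\in X_\ell}f_\ell(x)^2+\sigma_h^{-2}\sum_{x\in X_h}f(x)^2 .
\end{multline*}
By the Woodbury identity, the posterior covariance is the inverse of the operator associated with this quadratic form. Thus, for $w\in L^2(\D)$,
\begin{equation}\label{eq:var}
\var\Big(\int_\D w\phi\,\Big|\,\text{data}\Big)
=\sup_{(f_\ell,f_h)\ne0}\frac{(\int_\D wf)^2}{I(f_\ell,f_h)} .
\end{equation}
Choosing $X_h$ adaptively does not change the likelihood, so the posterior remains Gaussian and~\eqref{eq:var} still holds.

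\subsection{Online Coverage with a Travel Budget}

At iteration $t$, a policy chooses $\eta^{(t)}$ using past data and independent randomness. Each agent may then sample $\phi$ once at its position. The regret and the travel are
\[
R_T=\sum_{t=1}^T r_\phi(\eta^{(t)}),\quad
L_T=\sum_{t=1}^T\sum_{i=1}^N\|\eta_i^{(t)}-\eta_i^{(t-1)}\| .
\]

A \emph{station} is a configuration that is centroidal for some admissible function. Let $\St$ be the set of stations. For an integer $\tau\ge1$, a policy is \emph{$\tau$-responsive} if it is at a station at least once in any $\tau+1$ consecutive iterations. The value $\tau=\infty$ imposes no constraint. Small $\tau$ idealizes the excursions of SMLC, and large $\tau$ permits the tours of DMLC. Allowing any admissible function makes our lower bounds independent of the team's estimator.

Let $R^*(T,L,\tau)$ be the infimum of $\E_+R_T$ over $\tau$-responsive policies with $\E_+L_T\le L$. Positive constants such as $c,C,L_0$, and those implied by $\asymp$, depend only on $N,a,b$, the prior and the noise variances. In particular, they do not depend on $T,L,\tau,n_\ell$ or the policy. The values of $c$ and $C$ may change between occurrences. We assume $T\ge16$ and write
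\[
\Delta_T=\log T/\log\log T .
\]

\section{Algorithm Design and Analysis}\label{sec:analysis}

Both of our policies follow Algorithm~\ref{alg}, and differ only in the ordered list $X_h$ of sample sites, which we call a \emph{survey}. Given the posterior mean $\hat\phi$, the team uses a measurably selected station
\begin{equation}\label{eq:station}
\hat\eta\in\arg\min_{\eta\in\St}\|g_{\hat\phi}(\eta)\| .
\end{equation}
If $\hat\phi$ is admissible, this is just a centroidal configuration of $\hat\phi$. If a site is already occupied by another agent, that agent takes the sample while agent 1 waits.

\begin{algorithm}[ht]
{\footnotesize
Split $X_h$ into consecutive blocks of $\tau$ entries (the last may be shorter)\;
\For{each block}{
Agent 1 samples its entries in order, one per iteration\;
Update $\hat\phi$ and spend one iteration at the station~\eqref{eq:station}\;
}
Remain at the last station\;
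\caption{Survey and Cover}\label{alg}}
\end{algorithm}

\subsection{Sweep Survey}

For Mat\'ern fields we use $k$ parallel sweeps with $q$ samples each, where $q$ is a multiple of $k$. The sites are
\[
\big((i-\tfrac12)/q,\ (j-\tfrac12)/k\big),\qquad 1\le i\le q,\ 1\le j\le k .
\]
Visiting them row by row in alternating directions takes length at most $k+1$. The spacing between sweeps resolves the discrepancy. The finer spacing along each sweep averages out the detail of $\phi_\ell$ that the map has missed.

\subsection{Cantor Survey}

For SE fields, let $k\ge1$ be an integer and $m$ a power of two. Define the $m$-point Cantor set and the $km$-point multiset
\begin{gather*}
\Theta=\Big\{\textstyle\sum_{j=1}^{\log_2m}\epsilon_j5^{-j}:\epsilon_j\in\{0,1\}\Big\},\\
Y=\Big\{\tfrac12+\tfrac12\cos\tfrac{2\pi u+\theta}{k}: u=0,\dots,k-1,\ \theta\in\Theta\Big\}.
\end{gather*}
The survey visits $Y\times Y$ and samples every entry equally often.

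\emph{These sites lie on a tour of length at most $10k$, for every $m$.} Indeed, adding the $j$th digits attaches three segments of length $5^{-j}$ to each of $4^{j-1}$ points. So $\Theta\times\Theta$ has a spanning tree of length at most $3\sum_j4^{j-1}5^{-j}=3$. In angle coordinates, the sites form $k^2$ copies of this set scaled by $1/k$, placed on a grid of spacing $2\pi/k$. They have a spanning tree of length at most $(3+2\pi)k$. The map from angles to positions is $\frac12$-Lipschitz, and traversing each edge twice gives the tour.

Repeating a cluster periodically is the classical device of recurrent nonuniform sampling~\cite{Yen}. Taking the cluster to be a Cantor set keeps its tour bounded while its interpolation constant grows only exponentially in $m$.

\subsection{From Posterior Variance to Regret}

We first reduce both the upper and the lower bounds to deterministic questions about the form $I$.

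\begin{lemma}[\textbf{Separation}]\label{lem:sep}
There are $r_0,d_0>0$ with the following property. Let $\K$ be the set of configurations whose agents are at distance at least $d_0$ from each other and from $\partial\D$. If $\psi$ is admissible and $r_\psi(\eta)\le r_0$, then $\eta\in\K$. On a neighborhood of $\K$,
\begin{equation}\label{eq:lip}
\|w_{ij}^\eta-w_{ij}^{\eta'}\|_{L^1}\le C\|\eta-\eta'\| .
\end{equation}
Moreover, $\St$ is a compact subset of $\K$.
\end{lemma}
\begin{proof}
Let a cell have area $A$. At most half of its area lies within $A/(2\sqrt2)$ of any supporting line. Its centroid is therefore at distance at least $aA/(4\sqrt2\,b)$ from its boundary.

If the first claim fails, there is a convergent sequence of configurations, with regrets tending to zero for some admissible functions, whose limit has a repeated or boundary point $p$. The cells of the agents tending to $p$ eventually cover a fixed neighborhood of $p$ in $\D$, up to a null set. Along a subsequence, one of these cells $v_i$ has area bounded below. Then $\|\eta_i-c_i\|\to0$ by~\eqref{eq:r}, so $v_i$ contains a disc of fixed radius about $\eta_i$. This is impossible if $p$ is repeated or lies on $\partial\D$.

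A point $x$ that changes cell between $\eta$ and $\eta'$ satisfies $|\|x-\eta_i\|^2-\|x-\eta_{i'}\|^2|\le C\|\eta-\eta'\|$ for some $i\ne i'$. Near $\K$, this confines $x$ to a strip of width $C\|\eta-\eta'\|$, proving~\eqref{eq:lip}. Closedness of $\St$ follows from~\eqref{eq:lip} and weak-$*$ compactness of the admissible functions.
\end{proof}

\begin{lemma}[\textbf{Regret of a Survey}]\label{lem:up}
Suppose a fixed survey has $n$ samples and length $\lambda$, and that $I(f_\ell,f_h)\le1$ implies $\|f\|_{L^2(\D)}^2\le\Sigma$. Then Algorithm~\ref{alg} is $\tau$-responsive, always travels at most $\lambda+C(1+n/\tau)$, and satisfies
\[
\E_+R_T\le C(n+T\Sigma).
\]
\end{lemma}
\begin{proof}
Responsiveness holds by construction, and each block adds at most $C$ to the travel. The loop lasts at most $2n$ iterations and incurs regret at most $4bn$.

Let $\hat\phi$ be the final posterior mean. Under $\PP$, the process $e=g_\phi-g_{\hat\phi}$ on $\K$ is centered Gaussian. Since $|w_{ij}^\eta|\le1$, \eqref{eq:var} and~\eqref{eq:lip} give $\E\|e(\eta)\|^2\le C\Sigma$ and $\E\|e(\eta)-e(\eta')\|^2\le C\Sigma\|\eta-\eta'\|$. Dudley's entropy bound and Gaussian concentration~\cite{AT} then give $\E\sup_\K\|e\|^2\le C\Sigma$.

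On $\mathcal A$, the set $\St$ contains a zero of $g_\phi$, so~\eqref{eq:station} implies $\|g_\phi(\hat\eta)\|\le2\sup_\K\|e\|$. Every cell of $\hat\eta$ has mass at least $a\pi d_0^2/4$. Hence $\E_+r_\phi(\hat\eta)\le C\Sigma/\PP(\mathcal A)$.
\end{proof}

A general policy may sample at centroidal configurations without incurring regret. The next lemma limits this free information.

\begin{lemma}[\textbf{Finitely Many Free Sites}]\label{lem:free}
There is a constant $K$ such that, with $\PP_+$-probability at least $0.9$, some nonempty $S\subset\D$ with $|S|\le K$ satisfies
\[
\sum_i\dist(\eta_i,S)^2\le K\,r_\phi(\eta)\quad\text{for all }\eta .
\]
\end{lemma}
\begin{proof}
Fix $\eta^0\in\K$. The $2N$ functions $w_{ij}^{\eta^0}$ are linearly independent. By density, there are orthonormal $h_1,\dots,h_{2N}\in H_h$ for which the matrix $W(\eta)$ with columns $g_{h_u}(\eta)$ is invertible at $\eta^0$. Write $\phi=\phi^\perp+\sum_u\xi_uh_u$, where $\xi$ is standard normal and independent of $\phi^\perp$. On a small deterministic ball about $\eta^0$,
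\[
g_\phi(\eta)=W(\eta)\big(\xi-\Phi(\eta)\big),\qquad \Phi=-W^{-1}g_{\phi^\perp},
\]
and $\Phi$ is Lipschitz by~\eqref{eq:lip}.

By Rademacher's theorem and the area formula~\cite{EvG}, the points where $\Phi$ lacks an invertible derivative have a null image. Almost surely $\xi$ avoids this image. Then $\|g_\phi\|$ grows at least linearly near each of its zeros in the ball.

Cover $\K$ by finitely many such balls. Almost surely on $\mathcal A$, the zero set $Z$ of $g_\phi$ in $\K$ is finite and nonempty, and $\dist(\eta,Z)^2\le K_\phi r_\phi(\eta)$ on $\K$ for some finite $K_\phi$. After enlarging $K_\phi$, this also holds off $\K$, where $r_\phi>r_0$. Let $S$ consist of all agent positions occurring in $Z$, and choose $K$ so that $\max(|S|,K_\phi)\le K$ with probability at least $0.9$.
\end{proof}

Let $X_h^{(t)}$ denote the sites sampled up to iteration $t$.

\begin{lemma}[\textbf{Test Functions Bound Regret}]\label{lem:low}
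There is a constant $\zeta>0$ such that, for every policy and $T$, the following holds with $\PP_+$-probability at least $0.8$. There are a set $S\subset\D$ with $1\le|S|\le K$, a square $B\subset[0,d_0/2]^2$ of side $4\zeta$ with $\dist(B,S)\ge\zeta$, and a function $w$ with $|w|\le1$ on $\D$ and $w\ge\zeta$ on $B$, such that
\begin{gather}
\sum_{x\in X_h^{(t)}}\dist(x,S)^2\le KR_t\quad\text{for all }t\le T,\label{eq:budget}\\
R_T\,I(f_\ell,f_h)\ge cT\Big(\int_\D wf\Big)^2\quad\text{for all }(f_\ell,f_h).\label{eq:test}
\end{gather}
Here $I$ is formed with $X_h^{(T)}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:free} gives~\eqref{eq:budget}. Let $V_t$ be the largest posterior variance of a coordinate of $g_\phi(\eta^{(t)})$, given the information used to choose $\eta^{(t)}$. That coordinate is conditionally Gaussian, so $\PP(\|g_\phi(\eta^{(t)})\|^2<\theta^2V_t)\le\theta$. By Markov's inequality, this occurs in at least half of the iterations with probability at most $2\theta$. Taking $\theta=\PP(\mathcal A)/20$, we get
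\[
R_T\ge\frac{\theta^2}{2b}\,T\min_{t\le T}V_t
\]
with $\PP_+$-probability at least $0.9$. Let $\eta$ be the configuration at a minimizing iteration.

Divide $[0,d_0/2]^2$ into $M^2$ closed squares of side $6\zeta$. The bisectors of $\eta$, the lines $x_1=\eta_{i1}$ and the set $S$ together meet at most $CM$ of them. For a large constant $M$, some square meets none. It lies in a single cell $v_i$. Let $B$ be its concentric square of side $4\zeta$, and let $w=\pm w_{i1}^\eta$, with the sign that is positive on $B$. Now~\eqref{eq:test} follows from~\eqref{eq:var}, because including later samples only increases $I$.
\end{proof}

Since~\eqref{eq:test} holds for all test functions simultaneously, we may choose them after seeing the whole trajectory. Let $B'$ be the concentric square of $B$ with side $2\zeta$. If $\Gamma$ is a union of $N$ paths of total length at most $\lambda$, where $\lambda\ge1$, its $\rho$-neighborhood satisfies
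\begin{equation}\label{eq:tube}
|\Gamma^\rho|\le2\lambda\rho+N\pi\rho^2\le C\lambda\rho\qquad(\rho\le3).
\end{equation}
We fix $\kappa\in(0,\zeta]$ so small that
\begin{equation}\label{eq:holes}
|B'\setminus\Gamma^{2\rho}|\ge|B'|/2\quad\text{whenever }\rho\le\kappa/\lambda .
\end{equation}

\subsection{Analysis for Mat\'ern Fields}

Put $\Omega=n_\ell^{1/(2s_\ell)}$, which is the highest spatial frequency that the map resolves, and define
\[
n_*=\min\big\{\sqrt T,\ \tau L,\ L^{2s_h},\ L(L+\Omega)^{2s_\ell-1}\big\}.
\]
Expression~\eqref{eq:intro} is of order $T/n_*$.

\begin{proposition}[\textbf{Optimal Mat\'ern Trade-off}]\label{prop:mat}
In the Mat\'ern case, for all $T,\tau,n_\ell$ and $L\ge L_0$,
\[
R^*(T,L,\tau)\asymp T/n_* .
\]
\end{proposition}
\begin{proof}
\emph{Lower bound.} We use bump functions, as is classical in numerical integration~\cite{Ritter}. With $\PP_+$-probability at least $0.7$, the event of Lemma~\ref{lem:low} holds and $L_T\le\lambda:=10L$. Work on this event, and let $\Gamma$ be the union of the agents' paths. Let $\beta$ be a translate of a fixed smooth function with $\mathbf 1_{B'}\le\beta\le\mathbf 1_B$.

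The pair $(0,\beta)$ in~\eqref{eq:test} gives $R_T(1+n_B)\ge cT$, where $n_B$ counts the samples in $B$. By~\eqref{eq:budget}, $n_B\le CR_T$, so $R_T\ge c\sqrt T$.

If $\tau<\infty$, divide time into blocks of $\tau+1$ iterations. Each complete block contains a station, at which all agents are at least $d_0/2$ away from $B$. A complete block with a sample in $B$ therefore contains travel at least $d_0/2$. Hence $n_B\le N(\tau+1)(1+2\lambda/d_0)$, and $R_T\ge cT/(\tau L)$.

For $\rho\le\kappa/\lambda$, mollify the indicator of $\Gamma^\rho$ at scale $\rho$. This gives $\chi$ with $\mathbf 1_\Gamma\le\chi\le\mathbf 1_{\Gamma^{2\rho}}$ and $|\partial^\alpha\chi|\le C_\alpha\rho^{-|\alpha|}$. By~\eqref{eq:tube},
\[
\|\beta\chi\|_{H^s}^2\le C_s\lambda\rho^{1-2s}
\]
for integers $s\ge0$, and then for real $s\ge0$ by interpolation. The function $f=\beta(1-\chi)$ vanishes on $X_h^{(T)}$, and $\int wf\ge c$ by~\eqref{eq:holes}. We split it between the fidelities in two ways.

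First take the pair $(0,f)$ with $\rho=\kappa/\lambda$. Then $I\le CL^{2s_h}$.

Next take the pair $(-\beta\chi,\beta)$ with $\rho=\kappa/(\lambda+\Omega)$. Here a smooth change in the discrepancy is hidden from the agents by a thin change in $\phi_\ell$ along their tracks. If $n_\ell\ge1$, the pixels centered in $\Gamma^{2\rho}$ lie in $\Gamma^{2\rho+1/G}$. Their number is at most
\[
C\lambda(G^2\rho+G)\le CL\Omega^{2s_\ell-1},
\]
because $G=\Omega^{s_\ell}$ and $s_\ell>1$. Thus $I\le CL(L+\Omega)^{2s_\ell-1}$, also when $n_\ell=0$. Applying~\eqref{eq:test} to these two pairs completes the lower bound.

\emph{Upper bound.} We recall two sampling inequalities. Let $s>1$ and let $Q$ be a square of side $h$. The Bramble--Hilbert lemma~\cite{DS} and Sobolev embedding give a polynomial $p$ of degree below $\lceil s\rceil$ with
\[
\sup_Q|u-p|^2\le Ch^{2s-2}|u|_{H^s(Q)}^2 .
\]
Over squares of bounded overlap, the squared seminorms sum to at most $C\|u\|_{H^s}^2$.

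Call $X$ a \emph{$k$-grid} if it has one point in each pixel of side $1/k$, at a common offset. On a block of $\lceil s\rceil\times\lceil s\rceil$ pixels, $p$ is bounded by a constant times its maximum over $X$ in that block. Summing over blocks gives, for $k\ge\lceil s\rceil$,
\begin{equation}\label{eq:samp}
\|u\|_{L^2(\D)}^2\le\frac C{|X|}\sum_{x\in X}u(x)^2+Ck^{-2s}\|u\|_{H^s}^2 .
\end{equation}
A survey with $k$ sweeps is a disjoint union of $k$-grids, so by averaging it also satisfies~\eqref{eq:samp}. Using instead $\sup_Qp^2\le Ch^{-2}\|p\|_{L^2(Q)}^2$, and summing over the pixels $Q$ of side $h$, gives
\begin{equation}\label{eq:sup}
\sum_Q\sup_Qu^2\le Ch^{-2}\|u\|_{L^2(\D)}^2+Ch^{2s-2}\|u\|_{H^s}^2 .
\end{equation}

For a small constant $\gamma$, use the sweep survey with
\[
k=\lfloor\gamma\min(L,\sqrt{n_*})\rfloor,\qquad q=k\lfloor\gamma^2n_*/k^2\rfloor ,
\]
and then take $L_0$ large. If $k<\lceil\max(s_\ell,s_h)\rceil$, then $n_*$ is bounded, and staying at any station suffices. Otherwise $n=kq$ lies between $\gamma^2n_*/2$ and $\gamma^2n_*$, and the travel is at most $C(\gamma L+1)\le L$. Since $n\le\sqrt T\le T/n_*$, Lemma~\ref{lem:up} reduces the claim to
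\[
I(f_\ell,f_h)\le1\ \Longrightarrow\ \|f\|_{L^2(\D)}^2\le C/n .
\]

We always have $n\le Ck^{2s_h}$. If $\sqrt{n_*}\le L$ or $\Omega\le L$, we also have $n\le Ck^{2s_\ell}$, and the implication follows from~\eqref{eq:samp} with $u=f$ and $s=\min(s_\ell,s_h)$.

In the remaining case $k\asymp L<\Omega\le G$. Then $q\le C\Omega^{2s_\ell-1}$ and $n\le Cn_\ell$. Applying~\eqref{eq:samp} to the map gives
\[
\|f_\ell\|_{L^2(\D)}^2\le C/n_\ell=C\Omega^{-2s_\ell}\le C/n .
\]
A pixel of side $h=1/\lceil\Omega\rceil$ contains at most $C(1+q/\Omega)$ survey sites. So~\eqref{eq:sup} yields
\[
\sum_{x\in X_h}f_\ell(x)^2\le C(1+q/\Omega)\,\Omega^{2-2s_\ell}\le C .
\]
As $f_h=f-f_\ell$, we obtain $\sum_{x\in X_h}f_h(x)^2\le C$. Finally, \eqref{eq:samp} with $s=s_h$ gives $\|f_h\|_{L^2(\D)}^2\le C/n$.
\end{proof}

\subsection{Analysis for Squared Exponential Fields}

In this subsection, the degree of a polynomial is its largest degree in a single variable.

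\begin{lemma}[\textbf{Stability of the Cantor Survey}]\label{lem:cantor}
If $p$ has degree at most $d$ and $km>2d$, then
\[
\int_\D p^2\le\frac{10^{11m}}{(km)^2}\sum_{x\in Y\times Y}p(x)^2 .
\]
\end{lemma}
\begin{proof}
Fix $\theta\in\Theta$. Exactly $m2^{-j}$ elements $\theta'$ first differ from $\theta$ at digit $j$, and each satisfies $|e^{i\theta}-e^{i\theta'}|\ge5^{-j}/2$. Since $\sum_jj2^{-j}\le2$, the product of all these distances is at least $50^{-m}$. The Lagrange basis polynomials for the nodes $e^{i\theta}$ are therefore bounded by $100^m$ on the unit circle. Every complex polynomial $Q$ of degree below $m$ thus satisfies
\begin{equation}\label{eq:lag}
\max_{|z|=1}|Q(z)|^2\le\frac{10^{5m}}m\sum_{\theta\in\Theta}|Q(e^{i\theta})|^2 .
\end{equation}

Let $p$ first be univariate. With $z=e^{i\vartheta}$, write
\[
p\big(\tfrac12+\tfrac12\cos\vartheta\big)=z^{-d}\sum_{j=0}^{k-1}z^jP_j(z^k),\qquad\deg P_j<m .
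\]
The average of $p^2$ over the $k$ solutions of $z^k=e^{i\theta}$ is $\sum_j|P_j(e^{i\theta})|^2$. A change of variables, Parseval's identity and~\eqref{eq:lag} give
\[
\int_0^1p^2\le\frac\pi2\sum_j\max_{|z|=1}|P_j(z)|^2
\le\frac\pi2\,\frac{10^{5m}}{km}\sum_{y\in Y}p(y)^2 .
\]
Apply this in each variable in turn.
\end{proof}

The converse rests on polynomials that are small along a given path. For $\rho\in(0,1)$ and an integer $m\ge1$, there is a polynomial $J\ge0$ of degree at most $10m/\rho$ with
\begin{equation}\label{eq:J}
\int_{[-1,1]^2}J=1,\qquad\int_{[-1,1]^2\setminus[-\rho,\rho]^2}J\le Ce^{-2m}.
\end{equation}
This is a Jackson-type kernel. To construct it, take an odd $k\in[3/\rho,5/\rho]$. The function $\omega(t)=\sin(k\arcsin t)/(kt)$ is a polynomial of degree $k-1$. It satisfies $|\omega(t)|\le1/(k|t|)$ on $[-1,1]$, and $\omega(t)\ge1-(kt)^2/6$ for $|kt|\le1$. Hence $\omega^{2m}$ has integral at least $1/(k\sqrt m)$ over $[-1,1]$, of which at most $6\cdot9^{-m}/k$ comes from $|t|>\rho$. Normalizing $\omega(x_1)^{2m}\omega(x_2)^{2m}$ gives $J$.

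A polynomial of degree at most $d$, where $d\ge1$, that is bounded by $C^d$ on $\D$ has coefficients bounded by $C^d$ with a larger $C$. This follows from Lagrange interpolation on an equispaced grid. Write $\varphi(x)=e^{-\|x\|^2/2l^2}$, where $l$ is the length scale of $\delta$. For such a polynomial $p$, \eqref{eq:senorm} gives
\begin{equation}\label{eq:polynorm}
\|\varphi p\|_{H_h}^2\le(Cd)^{2d}.
\end{equation}

\begin{lemma}[\textbf{Regret and Recent Travel}]\label{lem:recent}
In the SE case, on the event of Lemma~\ref{lem:low}, for every $0\le t<T$ and $\lambda=1+L_T-L_t$,
\[
R_T\big(T^{1/4}+R_t+e^{-c\Delta_T/\lambda}R_T\big)\ge cT .
\]
\end{lemma}
\begin{proof}
Let $\Gamma$ be the union of the agents' paths from iteration $t$ to $T$. Set $\rho=\kappa/\lambda$ and $m=\lfloor\rho\Delta_T/100\rfloor$. Suppose first that $m\ge m_0$, a large constant. Put $F=B'\setminus\Gamma^{2\rho}$ and
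\[
u(x)=\int_FJ(x-y)\,dy,\quad f(x)=\varphi(x)u(x)\prod_{z\in S}\|x-z\|^2 .
\]
By~\eqref{eq:J}, $0\le u\le1$ on $\D$ and $u\le Ce^{-2m}$ on $\Gamma$. Since $F+[-\rho,\rho]^2\subset B$, we also have
\[
\int_Bu\ge|F|(1-Ce^{-2m}),\qquad\int_{\D\setminus B}u\le Ce^{-2m}.
\]
The remaining factors of $wf$ are bounded on $\D$ and at least $c$ on $B$. By~\eqref{eq:holes}, $\int wf\ge c$ when $m_0$ is large.

The polynomial $f/\varphi$ has degree at most $\Delta_T/10+2K$, so~\eqref{eq:polynorm} gives $\|f\|_{H_h}^2\le T^{1/5+o(1)}\le CT^{1/4}$. Also $|f(x)|\le Cu(x)\dist(x,S)$ on $\D$. Samples taken after iteration $t$ lie on $\Gamma$, so~\eqref{eq:budget} yields
\[
I(0,f)\le C\big(T^{1/4}+R_t+e^{-4m}R_T\big).
\]
The claim follows from~\eqref{eq:test}.

If $m<m_0$, then $\Delta_T/\lambda$ is bounded. Repeat the construction with $F=B'$, $\rho=\zeta$ and $m=m_0$. This gives $R_T(1+R_T)\ge cT$, which implies the claim.
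\end{proof}

\begin{proposition}[\textbf{Optimal SE Trade-off}]\label{prop:se}
In the SE case, for all $T,n_\ell$ and $L\ge L_0$,
\[
c\sqrt T\,e^{c\Delta_T/L}\le R^*(T,L,\infty)\le C\sqrt T\,e^{C\Delta_T/L}.
\]
\end{proposition}
\begin{proof}
With $\PP_+$-probability at least $0.7$, Lemma~\ref{lem:recent} applies with $t=0$ and $\lambda\le1+10L$. It gives $R_T\ge c\min\{T^{3/4},\sqrt Te^{c\Delta_T/L}\}$. Since $e^{c\Delta_T}=T^{o(1)}$, the lower bound follows.

For the upper bound, let $d=\lceil2\Delta_T\rceil$ and $k=\min(\lfloor L/20\rfloor,d)$. Let $m$ be the least power of two with $km>2d$, so that $km\le4d$ and $m\le C(1+\Delta_T/L)$. Sample each entry of the Cantor survey $\lceil\sqrt T/(km)^2\rceil$ times in succession. This uses $n\asymp\sqrt T$ samples and travel at most $10k+C\le L$.

Suppose $I(f_\ell,f_h)\le1$. For an SE kernel, a $j$th directional derivative at a point is a functional of squared norm $v^2l^{-2j}(2j-1)!!\le C^jj!$. Taylor's theorem therefore gives a polynomial $p$ of degree at most $d$ with
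\[
\sup_\D|f-p|^2\le C^d/d!\le C/T .
\]
The mean of $p^2$ over the survey is then at most $C/n$. Lemma~\ref{lem:cantor} gives $\|f\|_{L^2(\D)}^2\le C10^{11m}/n$, and Lemma~\ref{lem:up} completes the proof.
\end{proof}

Thus regret $O(\sqrt T)$ at a known horizon is possible exactly when $L$ is at least of order $\Delta_T$. SMLC and DMLC run without a horizon, and this has a further cost.

\begin{proposition}[\textbf{Unknown Horizon}]\label{prop:any}
In the SE case, one policy satisfies $\E_+R_T\le C\sqrt T$ and $L_T\le C\Delta_T\log T$ for all $T$. Conversely, if a policy satisfies $\E_+R_T\le A\sqrt T$ for all $T$, then for all large $T$,
\[
\E_+L_T\ge c_A\Delta_T\log T,
\]
where $c_A>0$ may also depend on $A$.
\end{proposition}
\begin{proof}
Restart the policy of Proposition~\ref{prop:se} on epochs of length $2^j$, $j\ge4$, with budgets $L_0+\Delta_{2^j}$. The regrets sum geometrically. The budgets are $O(j/\log j)$ and sum to $O(\Delta_T\log T)$.

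For the converse, take $t=M^j$ and $T=M^{j+1}$ for an integer $M$. With $\PP_+$-probability at least $0.6$, Lemma~\ref{lem:recent} applies, $R_t\le10A\sqrt t$, and $R_T\le10A\sqrt T$. Then
\[
c\le10AT^{-1/4}+100A^2\big(M^{-1/2}+e^{-c\Delta_T/\lambda}\big).
\]
Fix $M$ large in terms of $A$. For large $j$, the exponential term must be bounded below, so $\lambda\ge c_A\Delta_T$. The expected travel between $M^j$ and $M^{j+1}$ is therefore at least $c_Aj/\log j$. Summing over $j$ proves the claim.
\end{proof}

Finally, the sweeps that are optimal for Mat\'ern fields cannot replace the Cantor survey at small budgets.

\begin{proposition}[\textbf{Failure of Few Sweeps}]\label{prop:lines}
In the SE case, suppose the samples of a policy always lie on at most $k\ge2$ lines, possibly chosen adaptively. Then $\E_+R_T\ge cTk^{-Ck}$.
\end{proposition}
\begin{proof}
Work on the event of Lemma~\ref{lem:low}, keeping only lines that meet $\D$. Let $\Pi(x)$ be the product of the squared distances from $x$ to these lines. This polynomial has degree at most $2k$ and is at most $2^k$ on $\D$. Let $B''$ be the concentric square of $B$ with side $\zeta$. The mean logarithmic distance to a line over $B''$ is bounded below uniformly in the line. Jensen's inequality gives $\int_{B''}\Pi\ge c^k$.

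Form $u$ as in Lemma~\ref{lem:recent}, with $F=B'$, $\rho=\zeta/2$ and $m=Mk$ for a large integer constant $M$. Then $u\ge1/2$ on $B''$. The function $f=\varphi u\Pi$ satisfies
\[
\int_\D wf\ge c^k-C2^ke^{-2Mk}\ge c^k/2 .
\]
It vanishes at every sample, so $I(0,f)\le k^{Ck}$ by~\eqref{eq:polynorm}. Apply~\eqref{eq:test}.
\end{proof}

\section{Illustrations}\label{sec:examples}

The following comparisons are consequences of the propositions, and involve no simulation. By Proposition~\ref{prop:mat}, the least travel compatible with regret $O(\sqrt T)$ in the Mat\'ern case is of order
\[
\frac{\sqrt T}\tau+T^{\frac1{4\nu_h+4}}
+\min\Big\{T^{\frac1{4\nu_\ell+4}},\ \sqrt T\,n_\ell^{-\frac{2\nu_\ell+1}{2\nu_\ell+2}}\Big\}.
\]
Table~\ref{tab} evaluates this for a rough low-fidelity field with a smooth bias, and adds the SE results.

\begin{table}[ht]
\centering
\caption{Travel needed for regret $O(\sqrt T)$. The Mat\'ern rows use $\nu_\ell=1/2$ and $\nu_h=5/2$.}\label{tab}
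\begin{tabular}{llll}
\hline
Model & $\tau$ & Map size $n_\ell$ & Order of travel\\
\hline
Mat\'ern & $1$ & any & $T^{1/2}$\\
Mat\'ern & $\infty$ & up to $T^{1/2}$ & $T^{1/6}$\\
Mat\'ern & $\infty$ & $T^{1/2}$ to $T^{9/14}$ & $T^{1/2}n_\ell^{-2/3}$\\
Mat\'ern & $\infty$ & above $T^{9/14}$ & $T^{1/14}$\\
SE, $T$ known & $\infty$ & any & $\Delta_T$\\
SE, $T$ unknown & $\infty$ & any & $\Delta_T\log T$\\
\hline
\end{tabular}
\end{table}

With unlimited travel, a map never improves the order of the regret. Its benefit appears in the distance. In the Mat\'ern case, it can change the order of the travel only if $\phi_\ell$ is rougher than the discrepancy, $n_\ell$ is much larger than $\sqrt T$, and long absences are permitted. For a team that returns to a station after every learning iteration, the product of regret and travel budget is at least $cT$, however large the map.

\section{Conclusion}\label{sec:conclusion}

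We determined how much travel is needed for a given coverage regret under the two standard kernel families. For Mat\'ern fields, sweep surveys attain the optimal trade-off among regret, distance, responsiveness and map size. For SE fields, a Cantor survey gives regret $T^{1/2+o(1)}$ with bounded travel, and not knowing the horizon multiplies the travel needed for regret $O(\sqrt T)$ by $\log T$.

Our constants depend on the team size, and the two constants in the exponent of Proposition~\ref{prop:se} differ. We treated responsiveness only for Mat\'ern fields, and did not study the cost of computing~\eqref{eq:station}. The lower bounds with $\tau=\infty$ apply to SMLC and DMLC, but we have not shown that maximum-variance sampling attains them.

\end{document}
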